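# THE COMPLEXITY OF SOLVING OPTIMALITY CONDITIONS FOR NONCONVEX BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhu derived Kuhn–Tucker conditions for the bilevel programming problem by penalizing the lower level value function constraint. We ask how many evaluations of the data are needed to solve these conditions to accuracy $\varepsilon$ when neither objective is convex. The penalty parameter is prescribed. The lower level points in the conditions must be nearly stationary and nearly tied in value, but need not be globally optimal.

Suppose that the decision sets are compact and convex, the gradients (the follower's weighted by the penalty parameter) are bounded by $G$ and $L$-Lipschitz, and the leader's objective has range $\Delta$. Suppose also that the lower level problem can be solved to accuracy $\tau$, with $\tau=\infty$ allowed. Put $E=L\min\{\tau,\Delta\}/\varepsilon^2$. We give an algorithm that, in the Euclidean norm and for $\varepsilon\le G$, uses $(17G/\varepsilon)^{32E+5}$ evaluations up to a polynomial factor, whatever the dimension. The bound extends to other norms with only a change of base. We then show that every randomized algorithm needs $2^{\Omega(E/\log E)}$ evaluations in a suitable norm, and $2^{\Omega(\sqrt{E/\log E})}$ in the Euclidean norm, even for minmax problems.

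**Key words:** bilevel programming problem, minmax problem, optimality conditions, partial calmness, oracle complexity

## 1 Introduction

Consider a leader who chooses $x\in X$ and a follower who then chooses $y\in Y$, where $X\subset R^{n_1}$ and $Y\subset R^{n_2}$ are nonempty compact convex sets. Their objectives $F(x,y)$ and $f(x,y)$ are smooth and need not be convex in any variable. Let $V(x):=\min_{y\in Y}f(x,y)$, and let $\Sigma_x$ be the set where this minimum is attained. The bilevel programming problem is

$$\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\ y\in\Sigma_x .$$

Ye and Zhu [1] sought optimality conditions for this problem that can be applied. They introduced *partial calmness*, which means that for some $M>0$ a solution is a local minimizer of

$$\Phi(x,y):=F(x,y)+M\,(f(x,y)-V(x))\qquad\text{over } X\times Y. \tag{1}$$

Under this condition they obtained a Kuhn–Tucker system. It involves several responses $y_1,\dots,y_I$ of the follower and a convex combination of the gradients $\nabla_xf(x,y_i)$. The minmax problem, where $f=-F$, is always partially calm with $M=1$.

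The purpose of this paper is to find out how hard it is to solve this system. Membership of $y_i$ in $\Sigma_x$ cannot be tested from local information. We therefore keep its testable consequences: the $y_i$ are stationary for the follower and have equal values. The resulting system is still a necessary condition.

Earlier algorithms with complexity bounds rely on further structure. This may be an error bound for the follower [2, 3], a Morse-type condition [4], a lower level of small dimension [5], or a solver for the lower level problem. For minmax problems, Jin, Netrapalli and Jordan [6] showed that a solver of accuracy $\tau$ gives stationarity of order $\sqrt{L\tau}$ in polynomial time. Mangoubi and Vishnoi [7] obtained a polynomial algorithm by changing the solution concept.

On the negative side, global solution is intractable [8]. Daskalakis, Skoulakis and Zampetakis [9] proved an exponential lower bound for stationary pairs of minmax problems with coupled constraints. Hardness on product domains has since been announced [10, 11], and we do not claim that case as new. Stationary pairs correspond to $I=1$, which is not a necessary condition (Example 3.1). These lower bounds therefore leave open whether the system of Ye and Zhu can be solved efficiently.

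We prove the following, under the assumptions of Section 2 and with $E$ as in the abstract.

1. The system can be solved to accuracy $\varepsilon$ with a number of evaluations that is exponential only in $E$ (Theorem 4.1). No convexity, calmness or lower level solver is needed. In the Euclidean norm the bound does not depend on the dimension. The method extends to convex lower level constraints that depend on $x$ and satisfy a uniform Slater condition (Theorem 5.1).
2. For a suitable norm the exponent $E$ is optimal up to logarithmic factors, even for minmax problems and even if derivatives of all orders are supplied (Theorem 6.1 and Corollary 6.1).
3. In the Euclidean norm, $\tau\approx\varepsilon^2/L$ is the threshold between polynomial and superpolynomial complexity, up to a polylogarithmic factor (Remark 6.1). For this norm our two bounds on the exponent, about $\sqrt E$ and $E$, do not match.

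Several ingredients are borrowed. Collecting responses of the follower goes back at least to the relaxation procedure of [12]. Replacing an optimization oracle by backtracking on counterexamples is familiar from bounded arithmetic [13]. Online gradient descent [14] is used to certify stationarity in [15]. Hiding a chain of random directions is a standard method for lower bounds [16]. The new element in our lower bound is a recursion that doubles the length of the chain while adding only a constant to the range of the objective, and that creates no solutions of the system before the end of the chain.

## 2 Approximate stationarity background

We write $|\cdot|$ for the Euclidean norm. The spaces $R^{n_1}$ and $R^{n_2}$ carry norms satisfying $\|u\|\le|u|\le\kappa\|u\|$, so that $\kappa=1$ in the Euclidean case. Pairs $w=(x,y)$ are normed by $\|w\|=\max\{\|x\|,\|y\|\}$. The dual norm satisfies $|p|\le\|p\|_*$. Put $W:=X\times Y$ and fix $M>0$. We assume that $F$ and $f$ are $C^1$ near $W$ and that

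**(A1)** $0\le F\le\Delta$ on $W$;

**(A2)** on $W$, the gradients $\nabla F$ and $M\nabla f$ have dual norm at most $G$ and are $L$-Lipschitz.

An *evaluation* returns the values and gradients of $F$ and $f$ at a point of $W$. A *lower level solver of accuracy $\tau$* returns, for $x\in X$, a point $z(x)\in Y$ with

$$M\,(f(x,z(x))-V(x))\le\tau .$$

A call of the solver counts as one evaluation. If there is no solver we put $\tau=\infty$. The sets and the constants are known, and operations that involve only the sets, such as projections, are not counted.

**Definition 2.1** A point $u$ of a convex set $S$ is *$\varepsilon$-stationary for the vector $p$* if $\langle p,d\rangle\ge-\varepsilon^2/L$ whenever $u+d\in S$ and $\|d\|\le\varepsilon/L$.

Away from the boundary this says that $\|p\|_*\le\varepsilon$. Suppose that $\langle p,d\rangle\ge-\varepsilon\rho$ for all feasible $d$ with $\|d\|\le\rho$. Scaling $d$ gives

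$$\langle p,u'-u\rangle\ge-\varepsilon\max\{\rho,\|u'-u\|\}\qquad\forall u'\in S. \tag{2}$$

In particular, $u$ is then $\varepsilon$-stationary for $p$ if $\rho\le\varepsilon/L$.

We shall use two known results.

**Proposition 2.1**

(a) [14] Let $D$ be a closed convex set with $0\in D$ and $|d|\le a$ on $D$. Put $d_1=0$ and let $d_{t+1}$ be the Euclidean projection of $d_t-\frac{a}{b\sqrt N}p_t$ onto $D$. Here the vectors $p_t$ satisfy $|p_t|\le b$ and may depend on the past. Then
$$\frac1N\sum_{t=1}^N\langle p_t,d_t-d\rangle\le\frac{ab}{\sqrt N}\qquad\forall d\in D.$$

(b) [17] A sum of independent random variables with values in $[0,c_i]$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum c_i^2)$.

## 3 Approximate optimality conditions for BLPP

**Definition 3.1** An *$\varepsilon$-KKT point* consists of $(x,y)\in W$, responses $y_1,\dots,y_I\in Y$, and weights $\lambda_i\ge0$ with sum one, such that:

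**(K1)** $x\in X$ is $\varepsilon$-stationary for $\nabla_xF(x,y)+M\big(\nabla_xf(x,y)-\sum_i\lambda_i\nabla_xf(x,y_i)\big)$;

**(K2)** $y\in Y$ is $\varepsilon$-stationary for $\nabla_yF(x,y)+M\nabla_yf(x,y)$;

**(K3)** each $y_i\in Y$ is $\varepsilon$-stationary for $M\nabla_yf(x,y_i)$;

**(K4)** with $\bar f:=\sum_i\lambda_if(x,y_i)$,
$$M\big(\bar f-\min_if(x,y_i)\big)\le\varepsilon^2/L,\qquad -\varepsilon^2/L\le M\,(f(x,y)-\bar f)\le\Delta+\varepsilon^2/L .$$

The number $I$ is unrestricted. Conditions (K1)–(K3) approximate the equations of [1, Theorems 4.1 and 4.3], with normal cones in place of the constraint multipliers. Condition (K4) says that the responses are tied, and that $y$ matches them to within about $\Delta/M$.

For $w=(x,y)\in W$ and $z\in Y$ define

$$\Psi(w,z):=F(x,y)+M\,(f(x,y)-f(x,z)).$$

Then $\Phi(w)=\max_z\Psi(w,z)$ and $\Psi(w,y)=F(w)$. The gradient $\nabla_w\Psi$ has dual norm at most $3G$ and is $3L$-Lipschitz in $w$.

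**Proposition 3.1** Let $(x,y)$ be a local solution of BLPP that is a local minimizer of (1). Then, with suitable $y_i\in\Sigma_x$ and $\lambda_i$, it is an $\varepsilon$-KKT point for every $\varepsilon>0$.

**Proof.** By the formula for the generalized gradient of a maximum [18, Section 2.8], $\partial\Phi(w)$ is the convex hull of the vectors $\nabla_w\Psi(w,z)$ with $z\in\Sigma_x$. Hence $0\in\partial\Phi(w)+N_W(w)$ gives (K1) and (K2). Conditions (K3) and (K4) hold because $y$ and all the $y_i$ lie in $\Sigma_x$. ■

For the minmax problem $\min_x\max_y\phi(x,y)$ we take $F=\phi$ (up to a constant), $f=-\phi$ and $M=1$. Then (K2) is void and the vector in (K1) is $\sum_i\lambda_i\nabla_x\phi(x,y_i)$, as in [1, Theorem 6.1].

**Example 3.1** Let $X=Y=[-1,1]$ and $\phi(x,y)=y^2+x\,(y+(1-y^2)/2)$. We have $\max_y\phi(x,y)\ge1+|x|$, with equality at $x=0$, so $x=0$ is the only solution. The stationary responses there are $-1$, $0$ and $1$, and $\nabla_x\phi$ takes the values $-1$, $1/2$ and $1$ at them. No single response satisfies the exact conditions. The two responses $\pm1$ with equal weights do.

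## 4 An algorithm for the optimality conditions

Fix a starting point $(x_0,y_0)\in W$ and put

$$\Gamma:=M\,(f(x_0,y_0)-V(x_0)),\qquad E:=\frac{L\min\{\tau,\Delta\}}{\varepsilon^2},\qquad Q:=\frac{17\kappa G}{\varepsilon}.$$

**Theorem 4.1** *Suppose that (A1) and (A2) hold and $0<\varepsilon\le G$. There is a deterministic algorithm that finds an $\varepsilon$-KKT point with*

$$O\Big(\Big(1+\frac{L(\Delta+\Gamma)}{\varepsilon^2}\Big)\,Q^{\,32E+5}\Big)$$

*evaluations, where the implied constant is absolute. The point has $I\le Q^2$ responses. If $\tau<\infty$, it also satisfies $M(\bar f-V(x))\le\tau+\varepsilon^2/L$.*

We first describe the algorithm. Let

$$\rho:=\frac{\varepsilon}{4L},\qquad \delta:=\frac{\varepsilon^2}{16L},\qquad N:=\Big\lceil\frac{288\kappa^2G^2}{\varepsilon^2}\Big\rceil\le Q^2 .$$

The algorithm keeps a point $w^*$ and a level $v^*$, initially $(x_0,y_0)$ and $\Delta+\delta$. A *round* is a call of TEST$(w^*,v^*)$ below. If this call returns a point $z$, the $y$-component of $w^*$ is replaced by $z$ and a new round begins.

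The procedure TEST$(w,v)$, with $w=(x,y)$, looks for a response $z$ with $\Psi(w,z)>v$.

**Step 1.** If $F(w)>v$, return $y$. If $\tau<\infty$ and $\Psi(w,z(x))>v$, return $z(x)$. Otherwise, if $v+\tau\le v^*-\delta$, *restart*: abandon all pending calls, replace $(w^*,v^*)$ by $(w,v^*-\delta)$, and begin a new round.

**Step 2.** Let $D:=\{d:w+d\in W,\ \|d\|\le\rho\}$ and $d_1:=0$. For $t=1,\dots,N$ do the following.

- (a) Put $w'=(x',y'):=w+d_t$ and $z:=$ TEST$(w',v-\delta)$.
- (b) While $\Psi(w,z)\le v$ and $z$ is not $(\varepsilon/2)$-stationary for $M\nabla_yf(x',z)$, replace $z$ by $z+d$, where $d$ violates the inequality of Definition 2.1 for $\varepsilon/2$.
- (c) If $\Psi(w,z)>v$, return $z$.
- (d) Put $y_t:=z$ and $p_t:=\nabla_w\Psi(w,y_t)$. Compute $d_{t+1}$ as in Proposition 2.1(a), with $a=\sqrt2\kappa\rho$ and $b=3G$.

**Step 3.** Stop the whole algorithm. Output $w$ and $y_1,\dots,y_N$, with weights $1/N$.

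**Proof of Theorem 4.1.** Whenever TEST$(w,v)$ returns $z$, we have $\Psi(w,z)>v$. A move in Step 2(b) lowers $Mf(x',z)$, and hence raises $\Psi(w',z)$, by more than

$$\frac{\varepsilon^2}{4L}-\frac L2\Big(\frac{\varepsilon}{2L}\Big)^2=2\delta. \tag{5}$$

*The output is an $\varepsilon$-KKT point.* Suppose that TEST$(w,v)$ reaches Step 3. Then for every $t$,

$$\Psi(w,y_t)\le v,\qquad \Psi(w+d_t,y_t)>v-\delta .$$

The error of linearizing $\Psi(\cdot,y_t)$ over a distance $\rho$ is at most $\frac32L\rho^2=\frac32\delta$. By the choice of $N$, the bound in Proposition 2.1(a) is at most $\delta$. Let $\bar\Psi$ and $\bar p$ be the means of the $\Psi(w,y_t)$ and of the $p_t$. For every $d\in D$,

$$\bar\Psi+\langle\bar p,d\rangle\ \ge\ \frac1N\sum_t\big(\Psi(w,y_t)+\langle p_t,d_t\rangle\big)-\delta\ >\ v-4\delta. \tag{6}$$

Since $\bar\Psi\le v$ and $4\delta=\varepsilon\rho$, we get $\langle\bar p,d\rangle\ge-\varepsilon\rho$ on $D$. With (2) this gives (K1) and (K2).

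Each $y_t$ is $(\varepsilon/2)$-stationary for $M\nabla_yf(x',y_t)$, where $\|x'-x\|\le\rho$. Replacing $x'$ by $x$ changes this vector by at most $\varepsilon/4$ in the dual norm. Applying (2) with radius $\varepsilon/(2L)$ gives (K3).

Taking $d=0$ in (6) gives $v-4\delta<\bar\Psi\le\max_t\Psi(w,y_t)\le v$, which proves the first part of (K4). Step 1 ensures that $0\le F(w)\le v\le\Delta+\delta$. Since $M(f(x,y)-\bar f)=\bar\Psi-F(w)$, the second part follows.

If $\tau<\infty$, Step 1 also gives

$$\Phi(w)\le\Psi(w,z(x))+\tau\le v+\tau. \tag{7}$$

Hence $M(\bar f-V(x))=\Phi(w)-\bar\Psi\le\tau+4\delta$.

*The cost of a round.* A call at depth $j$ has $v=v^*-j\delta$. It passes Step 1 only if $v\ge0$ and $v+\tau>v^*-\delta$. These conditions force

$$j\le1+\min\{\Delta,\tau\}/\delta=1+16E .$$

The body of the loop in Step 2 is therefore executed at most $2N^{16E+2}$ times in a round.

In Step 2(b), $\Psi(w',z)$ starts above $v-\delta$, and it is at most $v+3G\rho$ before each move. By (5) there are at most $8G/\varepsilon$ moves. Thus a round costs $O(Q^{32E+5})$ evaluations.

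*The number of rounds.* Before the first restart we have $x^*=x_0$ and $v^*=\Delta+\delta$. A response returned at the top level then satisfies $M(f(x_0,y^*)-f(x_0,z))>\delta$. This can happen at most $\Gamma/\delta$ times.

After a restart, (7) gives $0\le\Phi(w^*)\le v^*$. The top call can then no longer return a response. Each restart lowers $v^*$ by $\delta$, so there are at most $1+\Delta/\delta$ restarts. The last round ends in Step 3. ■

**Remark 4.1** For $\tau=O(\varepsilon^2/L)$ the bound is polynomial, although the method of [6] has a better degree in that range. The point of the theorem is the range of larger $\tau$, including $\tau=\infty$.

## 5 Lower level problems with inequality constraints

Now let the follower also be subject to $g(x,y)\le0$, where $g$ takes values in $R^m$, as in [1]. An evaluation also returns $g$ and its derivative. We use Euclidean norms and assume that, for some $C\ge1$:

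**(A3)** the diameters of $X$ and $Y$, the norms of $F,f,g$ and of their first derivatives, and the Lipschitz constants of these derivatives on $W$ are at most $C$;

**(A4)** each $g_j(x,\cdot)$ is convex, and for each $x\in X$ there is $\hat y\in Y$ with $g_j(x,\hat y)\le-1/C$ for all $j$.

**Theorem 5.1** *Suppose that (A3) and (A4) hold. Let $0<\eta\le1$ and $M=1/\eta$. Without a lower level solver, $\exp(O(\eta^{-4}\log(2/\eta)))$ evaluations suffice to find $(x,y)\in W$, points $y_i\in Y$, convex weights $\lambda_i$, and multipliers $r,\pi_i\ge0$ with the following properties. For all $(x',y')\in W$,*

$$\Big\langle\nabla_xF+\nabla_xg^\top r+M\Big[\nabla_xf-\sum_i\lambda_i\big(\nabla_xf(x,y_i)+\nabla_xg(x,y_i)^\top\pi_i\big)\Big],\,x'-x\Big\rangle\ge-C\eta,$$

$$\langle\nabla_yF+\nabla_yg^\top r+M\nabla_yf,\ y'-y\rangle\ge-C\eta,$$

$$\langle\nabla_yf(x,y_i)+\nabla_yg(x,y_i)^\top\pi_i,\ y'-y_i\rangle\ge-C\eta,$$

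*where omitted arguments are $(x,y)$. The multipliers vanish on constraints that hold strictly at the corresponding point. The constraint violations at $y$ and at each $y_i$ are $O(\eta)$, and so is $\sum_i\lambda_i|f(x,y_i)-f(x,y)|$. All implied constants depend only on $C$.*

**Proof.** Apply Theorem 4.1 with $\varepsilon=\eta$ to the objectives $F+C$ and $\tilde f:=f+|g^+|^2/(2\eta)$, where $g^+$ is the positive part of $g$. We may take $\Delta=2C$ and $L,G\ge1$ of order $\eta^{-2}$, and we have $\Gamma=O(\eta^{-2})$. This gives the stated number of evaluations.

Put $\pi_i:=g^+(x,y_i)/\eta$ and $r:=Mg^+(x,y)/\eta$. The three inequalities follow from (K1)–(K3) and (2).

If $g_j(x,y_i)>0$, convexity gives $\langle\nabla_yg_j(x,y_i),\hat y-y_i\rangle\le-1/C$. Taking $y'=\hat y$ in the third inequality therefore shows that the entries of $\pi_i$ have sum $O(1)$. In the same way, the second inequality shows that the entries of $r$ have sum $O(M)$.

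Hence $g^+$ and $\tilde f-f$ are $O(\eta)$ at $(x,y)$ and at each $(x,y_i)$. The assertion about the values of $f$ now follows from (K4). ■

These are the equations of [1, Theorem 4.1] in normal form, up to an error of order $\eta$. Since $M$ grows as $\eta$ decreases, no calmness assumption is needed.

## 6 A lower bound for the minmax problem

In this section an evaluation may return the restriction of the data to a sufficiently small neighborhood of the query point in $W$. In particular it may return all derivatives that exist there. For vectors $u=(u^1,\dots,u^k)$ divided into $k$ blocks, the *block norm* is $\max_h|u^h|$. It has $\kappa=\sqrt k$.

**Theorem 6.1** *For each integer $k\ge2$ there are a compact convex set $X=Y$ of dimension $O(k^6)$ and a random $C^2$ function $\phi$ with the following properties.*

*(a) The minmax problem for $\phi$ satisfies (A1) and (A2) with*
$$G=1,\qquad\Delta=56k,\qquad L=90\lceil\ln(300k)\rceil,$$
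*both in the block norm and in the Euclidean norm.*

*(b) A randomized algorithm that makes at most $2^k$ evaluations finds an $\varepsilon$-KKT point with probability at most $2^{-k}$. Here $\varepsilon=1/10$ in the block norm and $\varepsilon=1/(10\sqrt k)$ in the Euclidean norm.*

### 6.1 The construction

**Smooth maximum and minimum.** Let $q:=\lceil\ln(300k)\rceil$. Define

$$\theta(t)=0\ \ (t\le-1),\qquad\theta(t)=\tfrac12(1+t)^q\ \ (-1\le t\le0),\qquad\theta(t)=1-\theta(-t)\ \ (t\ge0).$$

Put $S(t):=\int_{-\infty}^t\theta$, so that $S(t)-S(-t)=t$. We use the two $C^2$ *gates*

$$u\sqcup v:=v+S(u-v),\qquad u\sqcap v:=u-S(u-v).$$

Both are symmetric in $u$ and $v$. The partial derivatives of a gate are nonnegative and have sum one. We call them the *shares* of its inputs. We have

$$0\le u\sqcup v-\max\{u,v\}\le\tfrac14,\qquad0\le\min\{u,v\}-u\sqcap v\le\tfrac14 .$$

If $|u-v|\ge1$, the gates equal the maximum and the minimum, and the other input has share zero.

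**Lemma 6.1**

(a) An input with share $\pi>0$ differs from the output by at most $q^{-1}\ln(1/\pi)$.

(b) If $\mu$ is the smaller of the two shares, then $\theta'(u-v)\le eq\,(\mu+1/k)$.

**Proof.** (a) For some $t>-1$, the share is $\theta(t)$ and the difference is $S(-t)$. If $t\ge0$, then
$$S(-t)\le\theta(-t)/q=(1-\pi)/q\le q^{-1}\ln(1/\pi).$$
If $t<0$, then $S(-t)\le|t|+1/(2q)$, while $\ln(1/\pi)\ge\frac12+q|t|$.

(b) We have $\theta'=\frac q2(2\mu)^{1-1/q}\le q\mu^{1-1/q}$. Since $k^{1/q}\le e$, the number $\mu^{1-1/q}$ is at most $e\mu$ if $\mu\ge1/k$, and at most $e/k$ otherwise. ■

**The sets and the keys.** Let $R:=44k$ and $n_0:=8kR^2$. A block consists of $n_0$ groups of $4R^2$ coordinates. Put

$$K:=\{u\ge0:|u|\le R\},\qquad X=Y:=K^k .$$

A *key* is a random unit vector in one block. It is obtained by choosing one coordinate uniformly and independently from each group and giving it the value $n_0^{-1/2}$.

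Take a complete binary tree whose nodes have heights $1,\dots,k$, the root having height $k$. Give every node $\alpha$ two keys $\xi_\alpha$ and $\zeta_\alpha$, all keys being independent. For a node of height $h$ define

$$a_\alpha:=\langle y^h,\xi_\alpha\rangle,\qquad b_\alpha:=\langle x^h,\zeta_\alpha\rangle,\qquad A_\alpha:=a_\alpha-10h,\qquad B_\alpha:=10h-b_\alpha .$$

On $W$ we have $0\le a_\alpha,b_\alpha\le R$. We say that $\xi_\alpha$ is *at rest* at $(x,y)$ if $a_\alpha\le1$, and that $\zeta_\alpha$ is at rest if $b_\alpha\le1$.

Order the keys of the subtree at $\alpha$ as follows: the keys of its left subtree, then $\xi_\alpha$, then $\zeta_\alpha$, then the keys of its right subtree. There are $T:=2^{k+1}-2$ keys in all.

**The function.** At height one put $H_\alpha:=A_\alpha\sqcap B_\alpha$. For a node with left child $\alpha0$ and right child $\alpha1$ put

$$H_\alpha:=\big(A_\alpha\sqcap(B_\alpha\sqcup H_{\alpha1})\big)\ \sqcup\ \big((B_\alpha-6)\sqcap H_{\alpha0}\big). \tag{8}$$

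Let $\phi$ be the function $H$ at the root.

The idea is as follows. The key $\xi_\alpha$ becomes visible only when the value has been driven down to about $-10h$, and this requires finishing the left subtree. The follower can then raise the value to about $10h$, which exposes $\zeta_\alpha$. When the leader lowers $B_\alpha$, the right subtree appears. It uses the same blocks as the left subtree, but with new keys.

**Lemma 6.2** On $W$, a node $\alpha$ of height $h$ satisfies $-R-1\le H_\alpha\le10h+1$. If the last key of its subtree is at rest, then $H_\alpha\ge-10h-1$.

**Proof.** We use induction on $h$. For $h=1$ all three bounds are immediate. Let $h\ge2$. Since $B_\alpha\le10h$ and $H_{\alpha1}\le10h-9$, formula (8) gives $H_\alpha\le10h+\frac12$. Also $H_\alpha\ge A_\alpha\sqcap B_\alpha\ge-R-1$.

The last key belongs to the right subtree. If it is at rest, then $H_{\alpha1}\ge-10h+9$. Hence $H_\alpha\ge A_\alpha\sqcap H_{\alpha1}\ge-10h-\frac14$. ■

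### 6.2 Smoothness

We regard $\phi$ as a formula, that is, a tree of gates. Its *terminals* are the occurrences of $A_\alpha$, $B_\alpha$ and $B_\alpha-6$. At a given point, the *weight* of a subformula is the product of the shares along the route from the output to it. The weights of the terminals have sum one. By the chain rule, $\nabla\phi$ is the corresponding convex combination of the gradients of the terminals.

**Lemma 6.3** At any point, at most one of $H_{\alpha0}$ and $H_{\alpha1}$ has positive weight. Hence at each height at most one node has positive weight.

**Proof.** Put $U:=B_\alpha\sqcup H_{\alpha1}$ and suppose that $H_{\alpha1}$ has positive weight. Then $U$ has a positive share in $A_\alpha\sqcap U$, so $U<A_\alpha+1$. It follows that

$$A_\alpha\sqcap U>U-\tfrac54\ge B_\alpha-\tfrac54 .$$

The other input of the outer gate in (8) is at most $B_\alpha-6$, so its share is zero. ■

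**Proof of Theorem 6.1(a).** By Lemma 6.2 the range of $\phi$ on $W$ is at most $54k+2\le56k$. Every subformula is $1$-Lipschitz in the block norm, so we may take $G=1$.

For a gate with inputs $u,v$, let $\omega$ be its weight and $\mu$ its smaller share. The chain rule gives

$$|D^2\phi[d,d']|\le4\|d\|\,\|d'\|\sum_{\text{gates}}\omega\,\theta'(u-v).$$

Consider a gate of the node $\alpha$. By Lemma 6.3, one of its two inputs passes all of its weight to terminals of $\alpha$. Thus $\omega\mu$ is at most the total weight of those terminals. A node has at most four gates, so $\sum\omega\mu\le4$. At most $4k$ gates have positive weight, so $\sum\omega\le4k$. Lemma 6.1(b) now gives

$$|D^2\phi[d,d']|\le32eq\,\|d\|\,\|d'\|\le90q\,\|d\|\,\|d'\| .$$

The Euclidean norm dominates the block norm, so the same constants serve for it. ■

### 6.3 The optimality conditions fail before the last key

**Lemma 6.4** Use the block norm and let $0<\rho\le1$. Let $x\in X$ be a point at which the last key is at rest. Let $y_i\in Y$, let $\lambda_i$ be convex weights, and put $v:=\max_i\phi(x,y_i)$. Suppose that

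(i) $\langle\nabla_y\phi(x,y_i),d\rangle\le\rho/10$ whenever $y_i+d\in Y$ and $\|d\|\le\rho$;

(ii) $\sum_i\lambda_i(v-\phi(x,y_i))\le1/100$.

Then there is $d$ with $x+d\in X$, $\|d\|\le\rho$ and $\sum_i\lambda_i\langle\nabla_x\phi(x,y_i),d\rangle<-\rho/10$.

**Proof.** *Step 1.* Fix $i$ and work at the point $(x,y_i)$. Call a subformula *heavy* if its weight is at least $1/(300k)$. At most $3k$ terminals have positive weight, so those that are not heavy have total weight at most $0.01$.

Summing Lemma 6.1(a) along a route shows that every heavy subformula differs from $\phi$ by at most $q^{-1}\ln(300k)\le1$. By Lemma 6.2, $|\phi|\le10k+1$. Therefore $a_\alpha\le20k+2\le R/2$ for each heavy terminal $A_\alpha$. Likewise $b_\alpha\le R/2$ for each heavy terminal $B_\alpha$ or $B_\alpha-6$.

*Step 2.* For each height $h$ that has a node $\alpha$ of positive weight, put

$$d^h:=\frac{\rho}{2R}\,(R\xi_\alpha-y_i^h).$$

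Put $d^h:=0$ at the other heights. Then $y_i+d\in Y$ and $\|d\|\le\rho$. Along $d$, every terminal $A_\alpha$ of positive weight has derivative $\rho(R-a_\alpha)/(2R)\ge0$. This derivative is at least $\rho/4$ if the terminal is heavy.

By (i), the heavy $A$-terminals have total weight at most $0.4$. Hence the heavy $B$-terminals have total weight at least $0.59$.

*Step 3.* Call $i$ *good* if $\phi(x,y_i)\ge v-1$. By (ii), the good indices carry $\lambda$-weight at least $0.99$.

Let $\Pi$ be the path from the root that turns left at $\alpha$ if $B_\alpha>v+3$ and right otherwise. It depends only on $x$ and $v$. We claim that, for good $i$, every heavy terminal belongs to a node of $\Pi$.

Indeed, for good $i$ every heavy subformula lies within $2$ of $v$. If $H_{\alpha0}$ is heavy, it has a positive share in $(B_\alpha-6)\sqcap H_{\alpha0}$, and so $B_\alpha>H_{\alpha0}+5\ge v+3$. If $H_{\alpha1}$ is heavy, it has a positive share in $B_\alpha\sqcup H_{\alpha1}$, and so $B_\alpha<H_{\alpha1}+1\le v+3$. This proves the claim.

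*Step 4.* Let $\alpha$ be the node of $\Pi$ at height $h$, and now put

$$d^h:=\frac{\rho}{2R}\,(R\zeta_\alpha-x^h).$$

Then $x+d\in X$ and $\|d\|\le\rho$. For good $i$, each heavy $B$-terminal has derivative at most $-\rho/4$ along $d$. The $A$-terminals do not depend on $x$, and every terminal has derivative at most $\rho$. Thus, for good $i$,

$$\langle\nabla_x\phi(x,y_i),d\rangle\le-\rho\,(0.59/4-0.01)=-0.1375\rho .$$

For the other indices the derivative is at most $\rho$. The weighted sum is at most $-(0.99\cdot0.1375-0.01)\rho<-\rho/10$. ■

### 6.4 The keys are revealed one at a time

**Lemma 6.5** For each $t\le T$ there is a function $\phi_t$, built from the first $t$ keys only, with the following property. If all keys of index at least $t$ are at rest at a point of $W$, then $\phi=\phi_t$ near that point.

**Proof.** Let $\alpha$ have height $h$. At height one, terms involving children are to be omitted below. The inequalities that we use are strict, so each identity holds on a neighborhood of the point.

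If $\zeta_\alpha$ is at rest, then $B_\alpha\ge10h-1$, while both children have values at most $10h-9$. Hence

$$H_\alpha=(A_\alpha\sqcap B_\alpha)\sqcup H_{\alpha0}. \tag{9}$$

If $\xi_\alpha$ is also at rest, then $A_\alpha\le1-10h<B_\alpha-1$. Hence

$$H_\alpha=A_\alpha\sqcup H_{\alpha0}. \tag{10}$$

If in addition $h\ge2$ and the last key of the left subtree is at rest, then $H_{\alpha0}\ge9-10h>A_\alpha+1$ by Lemma 6.2. Hence

$$H_\alpha=H_{\alpha0}. \tag{11}$$

Let the $t$-th key belong to the node $\beta$. Define $\phi_t$ by making two changes in the formula. At $\beta$, use (9) if the key is $\zeta_\beta$ and (10) if it is $\xi_\beta$. At each ancestor that has $\beta$ in its left subtree, use (11). The new formula contains no key of index greater than $t$. All the keys that these identities require to be at rest have index at least $t$. ■

**Proof of Theorem 6.1(b).** Let $u\in K$ be fixed and let $\xi$ be a key. The number $\langle u,\xi\rangle$ is a sum of $n_0$ independent nonnegative terms. Its mean is

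$$\frac{\sum_ju_j}{4R^2\sqrt{n_0}}\le\frac12$$

by the Cauchy–Schwarz inequality. The squares of the upper bounds of the terms have sum at most $R^2/n_0=1/(8k)$. By Proposition 2.1(b),

$$\Pr(\langle u,\xi\rangle>1)\le e^{-4k}. \tag{12}$$

Fix the random choices of the algorithm. Since $2^k\le T-1$, we may assume that it makes exactly $T-1$ queries. We count its output $(x,y)$ as the $T$-th point.

Consider the simulated run in which the $t$-th query is answered using $\phi_t$. The $t$-th point of this run depends only on the first $t-1$ keys. By (12), the following holds except with probability $T^2e^{-4k}\le2^{-k}$: for every $t$, all keys of index at least $t$ are at rest at the $t$-th point. In that event Lemma 6.5 shows that the true run and the simulated run coincide. In particular, the last key is at rest at the output.

Suppose that such an output were an $\varepsilon$-KKT point. In the block norm put $\rho=\varepsilon/L$. In the Euclidean norm put $\rho=\varepsilon/(L\sqrt k)$, so that the block ball of radius $\rho$ lies in the Euclidean ball of radius $\varepsilon/L$. In both cases $\varepsilon^2/L=\rho/10\le1/100$. Thus (K3) and (K4) give hypotheses (i) and (ii) of Lemma 6.4. Its conclusion contradicts (K1). ■

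**Corollary 6.1** *Let $L,\Delta,\varepsilon>0$ and $\tau\in(0,\infty]$, and suppose that $E=L\min\{\tau,\Delta\}/\varepsilon^2$ is sufficiently large. Consider randomized algorithms that find an $\varepsilon$-KKT point with probability at least $1/2$ for all minmax problems satisfying (A1) and (A2), given any lower level solver of accuracy $\tau$. In the worst case they need*

$$2^{\Omega(E/\log E)}\ \text{ evaluations in a block norm},\qquad 2^{\Omega(\sqrt{E/\log E})}\ \text{ evaluations in the Euclidean norm}.$$

*This holds already when the dimension, $\kappa$ and $G/\varepsilon$ are bounded by polynomials in $E$.*

**Proof.** For the problems of Theorem 6.1, the solver that always returns $0$ has accuracy $56k$ and gives no information. Their value of $E$ is $O(k\log k)$ in the block norm and $O(k^2\log k)$ in the Euclidean norm. Choose the largest $k$ for which this value does not exceed the given $E$.

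Replace $\phi$ by $c\,\phi(x/c',y/c')$ on the correspondingly scaled sets. This multiplies $\varepsilon$ and $G$ by $c/c'$, $L$ by $c/c'^2$, and $\Delta$ and $\tau$ by $c$. It preserves Definition 3.1. Choose $c$ and $c'$ to match the given $\varepsilon$ and $L$. The scaled range is then at most $\min\{\tau,\Delta\}$, and Theorem 6.1 applies. ■

**Remark 6.1** For these problems with no solver, Theorem 4.1 gives $2^{O(E\log E)}$ evaluations. Hence its exponent, which is the same for all norms, cannot be improved by more than a factor of order $\log^2E$.

In the Euclidean norm put $\Lambda:=L\Delta/\varepsilon^2$. For minmax problems $\Gamma\le\Delta$. If $\tau=O(\varepsilon^2/L)$, Theorem 4.1 gives a bound polynomial in $\Lambda$ and $G/\varepsilon$. If $\tau\ge(\varepsilon^2/L)\ln^3\Lambda$, Corollary 6.1 rules out any bound polynomial in $\Lambda$, $G/\varepsilon$ and the dimension.

**Remark 6.2** The lower bound also applies to every stronger requirement on the output. For instance, one may ask that the responses be local or global optima of the follower, or that $I=1$.

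## 7 Conclusion and future research

We have shown that the testable part of the optimality conditions of Ye and Zhu can be solved approximately for smooth nonconvex bilevel problems on compact convex sets, using local information only. The cost is exponential in $L\min\{\tau,\Delta\}/\varepsilon^2$, and in the Euclidean norm it does not depend on the dimension. An exponential cost cannot be avoided, even for minmax problems, where partial calmness is automatic.

Two questions remain. The first is to close the gap between $\sqrt E$ and $E$ for the Euclidean norm. In our construction the gradient can be spread over $k$ nearly tied nodes, and this accounts for the loss. The second is to classify the problem when the data are given by explicit formulas rather than by an oracle.

## References

[1] J.J. Ye and D.L. Zhu, "Optimality conditions for bilevel programming problems", Report DMS-618-IR, University of Victoria, (1992, revised 1993). Theorem numbers refer to this report.

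[2] H. Shen and T. Chen, "On penalty-based bilevel gradient descent method", *Proc. ICML*, (2023).

[3] J. Kwon, D. Kwon, S. Wright and R. Nowak, "On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation", *Proc. ICLR*, (2024).

[4] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, "Bilevel gradient methods and the Morse parametric qualification condition", arXiv:2502.09074, (2025).

[5] X. Jiang, I. Tsaknakis, P. Khanduri and M. Hong, "A discretization approach for bilevel optimization with low-dimensional and non-convex lower-level", arXiv:2505.10830, (2025).

[6] C. Jin, P. Netrapalli and M.I. Jordan, "What is local optimality in nonconvex-nonconcave minimax optimization?", *Proc. ICML*, (2020).

[7] O. Mangoubi and N.K. Vishnoi, "Greedy adversarial equilibrium: an efficient alternative to nonconvex-nonconcave min-max optimization", *Proc. STOC*, (2021).

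[8] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, "Geometric and computational hardness of bilevel programming", arXiv:2407.12372, (2024).

[9] C. Daskalakis, S. Skoulakis and M. Zampetakis, "The complexity of constrained min-max optimization", *Proc. STOC*, (2021).

[10] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints", Preprint, (2026). Cited from memory; no proof here depends on it.

[11] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "Min-max optimization requires exponentially many queries", Preprint, (2026). Cited from memory; no proof here depends on it.

[12] K. Shimizu and E. Aiyoshi, "Necessary conditions for minmax problems and algorithms by relaxation procedure", *IEEE Trans. Automat. Contr.*, **AC-25**(1980), 62-66.

[13] S.R. Buss and J. Krajíček, "An application of Boolean complexity to separation problems in bounded arithmetic", *Proc. London Math. Soc.*, **69**(1994), 1-21.

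[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent", *Proc. ICML*, (2003).

[15] A. Cutkosky, H. Mehta and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion", *Proc. ICML*, (2023).

[16] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming*, **184**(2020), 71-120.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, **58**(1963), 13-30.

[18] F.H. Clarke, *Optimization and Nonsmooth Analysis*, (Wiley-Interscience, New York, 1983).
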